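# Bandits on a Training Budget: The Price of Context-Dependent Uncertainty for Classes of Small Eluder Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample Average Uncertainty (SAU) explores with one uncertainty value per action. Zhu and Rigotti, who introduced it, suggested fitting the uncertainty as a function of the context, and left open what this would gain and cost. We study the question for learners that reach their model class only through *fits*, that is, exact weighted least-squares minimizations. Contexts are i.i.d. The mean reward lies in a finite, otherwise unstructured class with eluder dimension at most $d$ and log-cardinality at most $D$.

We introduce *Refit Uncertainty*, the spread of a small ensemble trained on randomly signed pseudo-labels. With $K$ actions, $N$ steps, smallest positive gap $\Delta_{\min}$, and any budget of $M\ge M_0=\tilde O(d^2D)$ fits, it has regret
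$$\tilde O\Big(d^2D\sqrt{KN/M}+\min\big\{d\sqrt{DN},\ d^2D/\Delta_{\min}\big\}\Big).$$
Conversely, regret $\min\{N,\sqrt{KN/M}\}$ is unavoidable, up to logarithmic factors and an additive constant, even with constant gaps and logarithmic $d$ and $D$. This determines the trade-off between training and regret for such classes. Polynomially many refits on the played context-action pairs, with residuals or any other labels, cannot beat $\min\{N,\sqrt{KN}\}$. Finally, in episodic reinforcement learning with a class approximately closed under Bellman backups, the method finds an $\alpha$-optimal policy with a number of fits that is only polylogarithmic in $1/\alpha$.

## 1 Introduction

An agent that learns from its own decisions has to know where its predictions may be wrong. Upper Confidence Bound (UCB) algorithms [1] and Thompson Sampling [2] obtain this knowledge from the set of models that could explain the data. For a complex model class that set is hard to handle. Often the only available operations are to train a model on a dataset and to evaluate the result.

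Zhu and Rigotti [3] proposed Sample Average Uncertainty (SAU) for this situation. It perturbs the prediction for each action on a scale computed from the action's count and past residuals. It needs no extra training, but the scale is the same in every context. They name two directions for further work: fitting the uncertainty as a function of the context, which they expect to be expensive, and moving from bandits to reinforcement learning (RL).

Existing theory covers two extreme budgets. With $O(\log N)$ fits and no estimate of local uncertainty, FALCON [4] has regret of order $\sqrt{KN\log|\mathcal F|}$ for a model class $\mathcal F$. If $\mathcal F$ has small eluder dimension [5], confidence intervals remove the dependence on $K$ and give polylogarithmic regret under a gap. The known ways to compute them, however, refit the model for every action at every step [6, 7]. Between $\log N$ fits and $KN$ fits, how much does additional training buy?

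In this paper we show that $M$ fits reduce the $\sqrt{KN}$ cost of exploration to $\sqrt{KN/M}$ and no further, up to factors polynomial in the eluder dimension, $\log|\mathcal F|$ and logarithms.

The upper bound rests on a new measure, *Refit Uncertainty (RU)*. RU is not a valid confidence width everywhere. Instead, the squared error that escapes it decreases in inverse proportion to the number of fits. A correspondingly small amount of random exploration then suffices.

The lower bound holds for every learner with the same access to the class. It also identifies which fits matter: those that put weight on context-action pairs that have *not* been played. Residuals exist only for played pairs, so refitting the class to residuals does not by itself improve the worst case.

Finally, we extend RU to episodic RL. There it gives a model-free algorithm whose number of fits is polylogarithmic in the inverse accuracy.

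## 2 Problem Formulation: Contextual Bandits with a Training Budget

At step $n=1,\dots,N$, where $N\ge2$, the learner sees a context $x_n\in\mathcal X$ drawn independently from a fixed unknown distribution. It selects $a_n\in\mathbb K=\{1,\dots,K\}$ and receives a reward $r_n\in[0,1]$ with conditional mean $\mu(z_n)$, where $z_n=(x_n,a_n)$. Gaps and expected regret are
$$\Delta(x,a)=\max_{a'}\mu(x,a')-\mu(x,a),\qquad \mathrm{Reg}_N=\mathbb E\sum_{n\le N}\Delta(z_n).$$
We assume that $\mu$ belongs to a finite class $\mathcal F$ of functions from $\mathcal X\times\mathbb K$ to $[0,1]$. All functions are taken to be measurable.

**Fits.** The learner has no description of $\mathcal F$. In a *fit* it submits finitely many pairs $z_i$, weights $w_i\ge0$ and labels $y_i\in\mathbb R$, and receives some
$$f\in\arg\min_{f\in\mathcal F}\sum_i w_i\big(f(z_i)-y_i\big)^2. \tag{1}$$
It may evaluate the returned functions anywhere. A fit is *counterfactual* if it puts positive weight on a pair that has not yet been played. Budgets on fits must hold on every run.

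**Complexity.** An *eluder sequence at scale $\lambda$* for a set of functions is a list $(g_1,z_1),(g_2,z_2),\dots$, with each $g_i$ in the set, such that
$$|g_i(z_i)|>\lambda\quad\text{and}\quad\sum_{j<i}g_i(z_j)^2\le\lambda^2\qquad\text{for all }i.$$
The eluder dimension of $\mathcal F$ at scale $1/N$ [5] is the greatest length of such a sequence for $\mathcal F-\mathcal F$, over all $\lambda\ge1/N$. The learner is given an integer upper bound $d\ge1$ on it, and a number $D\ge\max\{1,\ln|\mathcal F|\}$.

The notation $\tilde O$ hides constants and powers of $\log(dN)$, or of $\log(dHN)$ in Section 5. Throughout,
$$\ell=\lceil\log_2N\rceil,\qquad m=2d\ell^2,\qquad L=2D+5 .$$

## 3 Exploration based on Refit Uncertainty

### 3.1 Refit Uncertainty (RU)

Let $z_1,\dots,z_t$ be the pairs played so far, with $t\le N$, and write $\|g\|^2=\sum_{i\le t}g(z_i)^2$. Let $\hat f\in\mathcal F$ be the current model and $\beta\ge1$ a confidence radius. We collect an ensemble $\mathcal E$ of deviations $g$ from $\hat f$ that the data cannot rule out, meaning $\|g\|^2\le\beta$. The *Refit Uncertainty* at $z$ is
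$$b(z)=9\Big(N^{-2}+\sum_{g\in\mathcal E}g(z)^2\Big)^{1/2}. \tag{2}$$
If the models ignore the context and action $a$ has been played $n_a$ times, each member has size at most $\sqrt{\beta/n_a}$ at $a$. This is the $n_a^{-1/2}$ scale of SAU.

To grow the ensemble we look for a plausible deviation that exceeds $b$ somewhere. Testing pairs one at a time would cost one fit per pair, so we pool them. Among $k$ randomly signed terms, those of ordinary size largely cancel, while one term much larger than $\sqrt k$ survives. One fit can therefore screen about $R^2/L$ pairs for an error that is $R$ times the bonus.

The caller supplies finitely supported weights $\omega_b\ge0$ that mark the pairs where accuracy matters. They may depend on the current bonus.

> **Algorithm 1: RU**
>
> **Input:** $\hat f$; played pairs $z_1,\dots,z_t$; $\beta\ge1$; $\kappa,\delta\in(0,1]$; a rule $b\mapsto\omega_b$.
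>
> 1. Set $\mathcal E=\emptyset$ and $I=\lceil128L\ell\kappa^{-1}\ln((m+1)/\delta)\rceil$.
> 2. Compute $b$ from (2). If $\omega_b=0$, return $b$. Otherwise let $\nu$ be the distribution proportional to $\omega_b\,b^2$.
> 3. For each $R\in\{1,2,4,\dots,2^{\ell-1}\}$, run the following *probe* $I$ times.
>    - Draw $k=\max\{1,\lfloor R^2/L\rfloor\}$ independent pairs $z'_j\sim\nu$ and independent uniform signs $\xi_j$.
>    - Fit $f$ to these data: each played $z_i$ with weight $1$ and label $\hat f(z_i)$, and each $z'_j$ with weight $1/k$ and label $\hat f(z'_j)+2\beta k\xi_j/(R\,b(z'_j))$.
>    - Set $g=f-\hat f$, and halve $g$ as long as $\|g\|^2>\beta$.
>    - If $|g(z'_j)|>b(z'_j)/3$ for some $j$, add $g$ to $\mathcal E$ and go to step 2.
> 4. Return $b$.

For $f^*\in\mathcal F$, define the *escaping error*
$$v=|f^*-\hat f|\cdot\mathbf 1\{|f^*-\hat f|>b\},\qquad\text{so that}\qquad|f^*-\hat f|\le b+v. \tag{3}$$

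**Proposition 1.** *Algorithm 1 always stops with $|\mathcal E|\le m$, after at most $(m+1)\ell I$ fits. Let $f^*\in\mathcal F$ be fixed before the call, with $\|f^*-\hat f\|^2\le\beta$. Then with probability at least $1-\delta$ the output satisfies*
$$\sum_z\omega_b(z)\,v(z)^2\le\kappa\sum_z\omega_b(z)\,b(z)^2. \tag{4}$$

**Proof.** See Appendix A.2. ∎

Thus about $dD/\kappa$ fits make the escaping squared error a fraction $\kappa$ of the squared bonus. The number of fits does not depend on how many pairs carry weight.

### 3.2 RU-based Exploration in Bandit Problems

Optimism handles the error covered by $b$. For the escaping error we apply inverse gap weighting [8, 9] to the optimistic values $U=\hat f+b$.

Let $\hat a(x)$ be the first maximizer of $U(x,\cdot)$, and put $\hat\Delta(x,a)=U(x,\hat a(x))-U(x,a)$. For a parameter $\epsilon\in(0,1]$, set
$$p_b(a\mid x)=\frac{\epsilon}{K(\epsilon+\hat\Delta(x,a))}\qquad\text{for }a\ne\hat a(x), \tag{5}$$
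and give the remaining probability to $\hat a(x)$. The remainder is at least $1/K$, so the right side of (5) is a lower bound on $p_b(a\mid x)$ for every action.

> **Algorithm 2: RU for contextual bandits**
>
> Repeat the following *epoch* until $N$ steps have been played. Let $t$ be the number played so far.
>
> 1. Fit $\hat f$ to $(z_i,r_i)_{i\le t}$ with unit weights.
> 2. Obtain $b$ from Algorithm 1 with $\omega_b(x,a)=p_b(a\mid x)\cdot\#\{i\le t:x_i=x\}$.
> 3. For $n=t+1,t+2,\dots$, play $a_n\sim p_b(\cdot\mid x_n)$. End the epoch after step $n$ if $n$ is a power of two, or if $\sum_{i=t+1}^n\max_{g\in\mathcal E}g(z_i)^2\ge\beta$.

An empty maximum is zero, and $1$ counts as a power of two. Selecting an action and testing for the end of an epoch both use only evaluations of at most $m+1$ stored models.

### 3.3 Novelty and comparison with related approaches

Residuals have been used for exploration in [3, 10, 11], and bootstrapped histories in [12]. Ensemble sampling has guarantees for linear models [13, 14]. Regression on random labels is used to estimate linear confidence widths in [15] and visit counts in [16]. Wild refitting [17] bounds the risk of a black-box predictor with randomly signed residuals, and random signs on unlabeled points appear in smoothed online learning [18]. RU takes the idea of fitting noise from this literature. Proposition 1 adds a guarantee for arbitrary classes of small eluder dimension that improves at the optimal rate in the number of fits.

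RegCB [6] and AdaCB [7] have better dependence on the complexity of the class than Theorem 1, but they make fits at every step. The methods of [19, 20] treat large action sets with an offline regression oracle. At each context they also solve a design problem that uses known structure of the class. Theorem 2 shows that some such extra access is necessary if both the fits and the regret are to be free of polynomial dependence on $K$.

For RL with general classes, the algorithms of [21, 22] evaluate a width at each visited state by optimizing over the class. The perturbation method of [23] refits in every episode and assumes an anti-concentration property. In all three, the number of optimizations grows at least linearly with the number of episodes. Our rule for ending epochs adapts the rare updates of [22].

Growing the ensemble resembles the construction of a barycentric spanner [24]. Its termination uses a symmetry between points and functions in eluder sequences; see [25] for related combinatorial observations. Our lower bound is an oracle lower bound in the tradition of [26], and it uses the blocking argument for Rademacher sums from [27].

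## 4 RU in Contextual Bandits

### 4.1 Regret as a Function of the Training Budget

Let $\psi(u)$ be the probability that a context has an action with gap strictly between $0$ and $u$.

**Theorem 1.** *In the setting of Section 2 there is $M_0=\tilde O(d^2D)$ with the following property. For any $M\ge M_0$, run Algorithm 2 with*
$$\beta=2D+2\ln N+4,\quad\delta=N^{-2},\quad\kappa=M_0/M,\quad\epsilon=\min\{1,\ d\sqrt{DK\kappa/N}\}.$$
*It makes at most $M$ fits, and for every $u\in(0,1]$,*
$$\mathrm{Reg}_N\le Nu\,\psi(u)+\tilde O\Big(\frac{d^2D}{u}+d^2D\sqrt{\frac{KN}{M}}\Big).$$

**Proof.** See Appendix B. ∎

The terms containing $u$ have the form of a UCB guarantee, and the last term is the price of the budget. Optimizing over $u$ gives the bound in the abstract, with no knowledge of the gaps. In particular, $M=KM_0$ fits in total give regret $\tilde O(d\sqrt{DN})$, which does not depend on the number of actions.

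### 4.2 No Use of the Budget Does Better

The next result counts counterfactual fits separately. The learner may know the context distribution and may perform any amount of other computation.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $K,N,Q\ge2$ and $d=D=\lceil C\ln(KNQ)\rceil$. Consider any learner that makes at most $Q$ fits, of which at most $M$ are counterfactual. Then there are a problem as in Section 2, with Bernoulli rewards and all positive gaps at least $1/8$, and a rule for breaking ties in (1), for which*
$$\mathrm{Reg}_N\ge c\min\Big\{N,\ \sqrt{\frac{KN}{1+M\ln Q}}\Big\}-1 .$$

**Proof.** See Appendix C. ∎

Taking $Q=M$ here and $u=1/8$ in Theorem 1 gives the trade-off.

**Corollary 1.** *Consider problems with $d=D=\lceil C\ln(KNM)\rceil$ and positive gaps at least $1/8$, where $K\ge2$ and $M\ge M_0$. Up to powers of $\log(KNM)$, one plus the minimax regret with $M$ fits equals*
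$$1+\min\{N,\ \sqrt{KN/M}\}.$$

Hence polylogarithmic regret needs, up to logarithms, one fit per action per step. The expense of the confidence-interval methods [6, 7] is necessary under this form of access.

The case $M=0$ of Theorem 2 concerns SAU directly. SAU with least-squares predictions makes no counterfactual fits. Neither does a variant that fits further models from $\mathcal F$ to signed or squared residuals, or to bootstrapped histories. With polynomially many fits, each has worst-case regret at least of order $\min\{N,\sqrt{KN}\}$ on problems where polylogarithmic regret is attainable.

## 5 RU in Episodic Reinforcement Learning

Consider $N$ episodes of a Markov decision process with state space $\mathcal X$, actions $\mathbb K$, horizon $H$ and a fixed initial distribution. Rewards lie in $[0,1/(2H)]$, so returns lie in $[0,1/2]$. Let $\mathrm{Val}(\pi)$ be the expected return of a policy, $\mathrm{Val}^*$ the optimal value, and
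$$\mathcal T_hV(z)=\mathbb E[r_h+V(x_{h+1})\mid z_h=z].$$
The class $\mathcal F$, its parameters $d,D$ and the access to it are as in Section 2. In place of $\mu\in\mathcal F$ we use the closure assumption of [21, 22], in an approximate form suited to finite classes.

**Assumption 1.** For every $h$ and every $V:\mathcal X\to[0,1/2]$, some $f\in\mathcal F$ satisfies $\|f-\mathcal T_hV\|_\infty\le1/N$.

For example, a net of the backups of a linear MDP satisfies this assumption.

> **Algorithm 3: RU for episodic RL**
>
> Repeat the following epoch until $N$ episodes have been played. Let $t$ be the number played so far.
>
> 1. Set $V_{H+1}=0$. For $h=H,\dots,1$:
>    - Fit $\hat f_h$ to $(z_{i,h},\ r_{i,h}+V_{h+1}(x_{i,h+1}))_{i\le t}$ with unit weights.
>    - Obtain $b_h$, with ensemble $\mathcal E_h$, from Algorithm 1. Use the played pairs $(z_{i,h})_{i\le t}$ and $\omega(x,a)=\#\{i\le t:x_{i,h}=x\}$.
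>    - Let $\pi_h(x)$ be the first maximizer of $(\hat f_h+b_h)(x,\cdot)$, and let $V_h(x)=\min\{1/2,\ (\hat f_h+b_h)(x,\pi_h(x))\}$.
> 2. In episodes $n=t+1,t+2,\dots$, follow $\pi$, except that each action is independently replaced by a uniform one with probability $\epsilon$. End the epoch after episode $n$ if $n$ is a power of two, or if $\sum_{i=t+1}^n\max_{g\in\mathcal E_h}g(z_{i,h})^2\ge\beta$ for some $h$.

**Theorem 3.** *Suppose Assumption 1 holds and $0<\epsilon\le1/(2H)$. With the parameters in Appendix D, Algorithm 3 makes $\tilde O(KH^2d^3D/\epsilon)$ fits. The greedy policy $\pi^{(n)}$ in force during episode $n$ satisfies*
$$\mathbb E\sum_{n\le N}\big(\mathrm{Val}^*-\mathrm{Val}(\pi^{(n)})\big)=\tilde O\big(\sqrt{H^3d^3DN}\big).$$

**Proof.** See Appendix D. ∎

Take $\epsilon=1/(2H)$ and return $\pi^{(n)}$ for a uniformly random $n$. This policy is $\alpha$-optimal in expectation after $\tilde O(H^3d^3D/\alpha^2)$ episodes and $\tilde O(KH^3d^3D)$ fits.

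The bound concerns the greedy policies. The random actions add at most $NH\epsilon$ to the regret of the policies actually executed. Thus the theorem gives $\sqrt N$ online regret with a number of fits proportional to $\sqrt N$, up to logarithms.

## 6 Conclusion and Discussion

For classes of small eluder dimension, context-dependent uncertainty can be obtained by training alone, and $M$ fits reduce the cost of exploration to about $\sqrt{KN/M}$. The useful fits ask how far the model could move on actions that were not taken. Residuals on the played actions cannot replace them in the worst case.

The results have several limits. Fits are exact and may use labels far outside the reward range. Deep networks can have very large eluder dimension, so Theorems 1 and 3 give no useful guarantee for a generic network. The powers of $d$, $D$ and $H$ are not claimed to be optimal, and we have not tested the method empirically. Theorem 2 does not cover learners that inspect parameters or gradients, or that train with other losses.

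In RL, it remains open whether $\sqrt N$ online regret is possible with polylogarithmically many fits.

## Appendix A Refit Uncertainty

### A.1 Two lemmas

Let $\mathcal G=\{2^{-j}(f-f'):f,f'\in\mathcal F,\ 0\le j\le\ell\}$. Since $\|f-\hat f\|^2\le N$ and $\beta\ge1$, every ensemble member lies in $\mathcal G$.

An eluder sequence for $\mathcal G$ at a scale $\lambda\ge1/N$ has length at most $d\ell$. Indeed, $j=\ell$ cannot occur in it, and the terms with a given $j$ form an eluder sequence for $\mathcal F-\mathcal F$ at scale $2^j\lambda$.

**Lemma 1.** *Let $(g_i,z_i)_{i\le s}$ be a sequence with $g_i\in\mathcal G$.*

*(a) If $s\le N$, $\beta\ge1$ and $\sum_{j<i}g_i(z_j)^2\le2\beta$ for all $i$, then $\sum_ig_i(z_i)^2\le3\beta m$.*

*(b) If $g_i(z_i)^2>8\big(N^{-2}+\sum_{j<i}g_j(z_i)^2\big)$ for all $i$, then $s\le m$.*

**Proof.** (a) This is the argument of [5]. Fix $\lambda\ge1/N$ and go through the indices with $|g_i(z_i)|>\lambda$ in order. Put $i$ into the first bucket $B$, possibly empty, with $\sum_{j\in B}g_i(z_j)^2\le\lambda^2$. At most $2\beta/\lambda^2$ buckets fail this test, and each bucket is an eluder sequence. So there are at most $(2\beta/\lambda^2+1)d\ell$ such indices. Integrating over $\lambda^2\in[0,1]$ gives
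$$\sum_ig_i(z_i)^2\le N^{-1}+d\ell(1+4\beta\ln N)\le6\beta d\ell^2=3\beta m .$$

(b) Each $|g_i(z_i)|$ lies in one of the $\ell$ intervals $(\lambda,2\lambda]$ with $\lambda=2^j/N$ and $0\le j<\ell$. Let $B$ be the indices belonging to one interval. By hypothesis,
$$\sum_{j\in B}\ \sum_{i\in B,\,i>j}g_j(z_i)^2\le\sum_{i\in B}g_i(z_i)^2/8\le|B|\lambda^2/2 .$$
So the inner sum is at most $\lambda^2$ for at least half of the $j\in B$. Listed in *decreasing* order, these indices form an eluder sequence at scale $\lambda$. Hence $|B|\le2d\ell$ and $s\le2d\ell^2=m$. ∎

**Lemma 2.** *Let $\Lambda>0$.*

*(a) Let $X_i\in[0,1]$ be adapted, with conditional means $\bar X_i$. Each of the following holds for all $t$ with probability at least $1-e^{-\Lambda}$:*
$$\sum_{i\le t}\bar X_i\le2\sum_{i\le t}X_i+2\Lambda,\qquad\qquad\sum_{i\le t}X_i\le2\sum_{i\le t}\bar X_i+\Lambda .$$

*(b) Fix $f^\circ\in\mathcal F$. Suppose that, given the past and $z_i$, the label $y_i\in[0,1]$ has mean within $1/N$ of $f^\circ(z_i)$. With probability at least $1-|\mathcal F|e^{-\Lambda}$, for all $t\le N$, every unit-weight fit $\hat f$ to the first $t$ examples satisfies $\|\hat f-f^\circ\|^2\le2\Lambda+4$.*

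**Proof.** (a) By convexity, the conditional means of $e^{-X_i}$ and $e^{X_i}$ are at most $e^{-\bar X_i/2}$ and $e^{2\bar X_i}$. Apply Ville's inequality for nonnegative supermartingales.

(b) Let $\zeta_i$ be $y_i$ minus its conditional mean. By Hoeffding's lemma, Ville's inequality and a union bound, with the stated probability
$$2\sum_{i\le t}\zeta_ig(z_i)\le\|g\|^2/2+\Lambda\qquad\text{for all }t\text{ and all }g\in\mathcal F-f^\circ .$$
For $g=\hat f-f^\circ$, optimality of $\hat f$ gives $\|g\|^2\le2\sum_{i\le t}\zeta_ig(z_i)+2t/N$. Combine the two inequalities. ∎

### A.2 Proof of Proposition 1

**Termination.** When $g$ is added, some pair $z'$ satisfies $g(z')^2>9\big(N^{-2}+\sum_{g'\in\mathcal E}g'(z')^2\big)$. By Lemma 1(b) this happens at most $m$ times. So step 3 is started at most $m+1$ times, and each pass makes at most $\ell I$ fits.

**One probe.** Fix the current $b$ and $\nu$, and a level $R$ with probe size $k$. Put
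$$g^*=f^*-\hat f,\qquad q_R=\nu\{|g^*|>Rb\},\qquad Y(g)=\sum_{j\le k}\xi_j\frac{g(z'_j)}{b(z'_j)} .$$
We claim that the probe adds a member with probability at least $\min\{1,kq_R\}/16$.

With probability $1-(1-q_R)^k\ge\min\{1,kq_R\}/2$, some sampled pair has $|g^*|>Rb$. Condition on such a sample, and consider two events for the signs.

- (i) $Y(g^*)\ge R$. This has probability at least $1/4$: the large term is positive with probability $1/2$, and the sum of the other terms is independent and symmetric.
- (ii) $Y(g)\le\sqrt L\,\big(\sum_jg(z'_j)^2/b(z'_j)^2\big)^{1/2}$ for all $g\in\mathcal F-\hat f$, and hence for their positive multiples. By Hoeffding's inequality this fails with probability at most $e^{D-L/2}<1/8$.

Both hold with probability at least $1/8$. Suppose they do. Up to an additive constant, the fit minimizes
$$\|g\|^2+\frac1k\sum_jg(z'_j)^2-\frac{4\beta}RY(g)$$
over $g\in\mathcal F-\hat f$. At $g^*$ this is at most $\beta+1-4\beta\le-2\beta$. Therefore any minimizer $g_0$, with $y=\|g_0\|/\sqrt\beta$, satisfies $Y(g_0)\ge R(2+y^2)/4$.

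Halving multiplies $g_0$ by $1$ if $y\le1$, and by more than $1/(2y)$ otherwise. Since $2+y^2\ge2\sqrt2\,y$, in both cases the resulting $g$ satisfies
$$Y(g)\ge R/\sqrt8>R/3 .$$

Suppose $g$ were rejected, so that $|g|\le b/3$ at all sampled pairs. If $k=1$, then $Y(g)\le1/3\le R/3$. If $k\ge2$, then $kL\le R^2$, and (ii) gives $Y(g)\le\sqrt{kL}/3\le R/3$. Both cases contradict the last display, which proves the claim.

**Conclusion.** Let $\theta=\kappa/(8L\ell)$. Suppose a pass through step 3 starts with $kq_R\ge\theta$ at some level. Then it finishes without adding a member with probability at most $e^{-I\theta/16}\le\delta/(m+1)$.

So with probability at least $1-\delta$, the final pass has $kq_R<\theta$ at every level. Since $k\ge R^2/(2L)$, this gives $R^2q_R\le2L\theta$. Also $|g^*|/b\le N\le2^\ell$. Splitting this ratio into the ranges $(R,2R]$,
$$\frac{\sum\omega_bv^2}{\sum\omega_bb^2}=\mathbb E_\nu\frac{v^2}{b^2}\le\sum_R4R^2q_R\le8L\ell\theta=\kappa. \qquad∎$$

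### A.3 Epochs and the number of possible bonuses

**Lemma 3.** *On every run, Algorithm 2 has at most $3m+\ell+2$ epochs. If $b_n$ is the bonus in force at step $n$, then*
$$\sum_{n\le N}b_n(z_n)^2\le\Gamma:=81(1+3\beta m^2).$$
*Algorithm 3 has at most $3mH+\ell+2$ epochs, and the same sum bound holds at each stage $h$.*

**Proof.** Let $g_n$ be the member of the current ensemble that is largest in absolute value at $z_n$, or zero if the ensemble is empty. Its squares sum to at most $\beta$ over earlier epochs, by construction. They sum to less than $\beta$ over the earlier steps of the current epoch, by the stopping rule.

Lemma 1(a) gives $\sum_ng_n(z_n)^2\le3\beta m$. Thus at most $3m$ epochs end by reaching the threshold, and at most $\ell+1$ end at a power of two. Finally, $b_n(z_n)^2\le81(N^{-2}+m\,g_n(z_n)^2)$. For Algorithm 3, apply the argument at each stage. ∎

Each ensemble member has the form $2^{-j}(f-\hat f)$ with $0\le j\le\ell$. Padding ensembles with zeros, every output pair $(\hat f,b)$ lies in a deterministic set $\mathcal B$ with
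$$\ln|\mathcal B|\le A_0:=(m+1)(D+\ell). \tag{6}$$
This set does not depend on $\beta$, and all its bonuses satisfy $b^2\le81(m+1)$.

## Appendix B Proof of Theorem 1

**Number of fits.** Define
$$M_0=(3m+\ell+2)\Big(1+(m+1)\ell\big(1+128L\ell\ln((m+1)N^2)\big)\Big)=\tilde O(d^2D).$$
By Proposition 1 and Lemma 3, the algorithm makes at most $M_0/\kappa=M$ fits.

**One step.** Fix $(\hat f,b)\in\mathcal B$, write $p=p_b$, and define $v$ by (3) with $f^*=\mu$. Let $a^*$ be the first optimal action at $x$. By (3), $\mu\le U+v$ and $\mu\ge U-2b-v$. Hence
$$\Delta(x,a)\le2b(x,a)+W(x,a),$$
where
$$W(x,a)=\big(v(x,a^*)-\hat\Delta(x,a^*)\big)_++\hat\Delta(x,a)+v(x,a).$$
Either $\Delta\le2W$ or $\Delta\le4b$. So for every $u>0$,
$$\Delta\le2W+\Delta\,\mathbf 1\{\Delta<u\}+16b^2/u. \tag{7}$$

Let $\bar W(x)$, $S(x)$ and $B(x)$ be the averages of $W$, $v^2$ and $b^2$ under $p(\cdot\mid x)$. From (5), the average of $\hat\Delta$ is at most $\epsilon$.

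Now use $v\le y+v^2/(4y)$, valid for all $y>0$. With $y=\epsilon$, the average of $v$ is at most $\epsilon+S/(4\epsilon)$. With $y=\epsilon+\hat\Delta(x,a^*)$ and the bound $p(a^*\mid x)\ge\epsilon/(Ky)$, the first term of $W$ is at most $\epsilon+KS/(4\epsilon)$. Since also $v\le1$,
$$0\le\bar W(x)\le3,\qquad\bar W(x)\le3\epsilon+\frac K{2\epsilon}S(x). \tag{8}$$

**From past contexts to new ones.** Let $\Lambda=A_0+\ln(2N)$. By Lemma 2(b), with probability at least $1-1/N$ we have $\|\hat f-\mu\|^2\le\beta$ in every epoch. There are at most $N$ epochs. So, except with further probability $1/N$, Proposition 1 gives at the start of every epoch
$$\sum_{i\le t}S(x_i)\le\kappa\sum_{i\le t}B(x_i). \tag{9}$$
By Lemma 2(a) and (6), except with further probability $1/N$, all $t$ and all pairs in $\mathcal B$ satisfy
$$t\,\mathbb E_x\bar W\le2\sum_{i\le t}\bar W(x_i)+6\Lambda,\qquad\sum_{i\le t}B(x_i)\le2t\,\mathbb E_xB+81(m+1)\Lambda. \tag{10}$$
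Here $\mathbb E_x$ averages over a fresh context.

A step $n\ge2$ belongs to an epoch with $t\ge n/2$. On the events above, (8), (9) and (10) therefore give
$$\mathbb E_x\bar W_n\le6\epsilon+\frac{2K\kappa}\epsilon\,\mathbb E_xB_n+\frac{2\Lambda}n\Big(6+\frac{81(m+1)K\kappa}\epsilon\Big).$$

**Summation.** The first step and the failure events contribute $O(1)$ to $\mathbb E\sum_nW_n(z_n)$. By Lemma 3,
$$\mathbb E\sum_n\mathbb E_xB_n=\mathbb E\sum_nb_n(z_n)^2\le\Gamma .$$
The middle term of (7) has mean at most $u\psi(u)$. Summing (7) over the steps,
$$\mathrm{Reg}_N\le Nu\psi(u)+\frac{16\Gamma}u+O\Big(N\epsilon+\frac{K\kappa}\epsilon(\Gamma+m\Lambda\ell)+\Lambda\ell\Big).$$
Both $\Gamma$ and $m\Lambda\ell$ are $\tilde O(d^2D)$. If $\epsilon<1$, the terms containing $\epsilon$ are
$$\tilde O\big(d\sqrt{DK\kappa N}\big)=\tilde O\big(d^2D\sqrt{KN/M}\big).$$
If $\epsilon=1$, then $d\sqrt{DK\kappa N}\ge N$ and the theorem is trivial. ∎

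## Appendix C Proof of Theorem 2

We hide rare valuable actions among many models that fluctuate slightly. The class is random, and a realization is fixed at the end.

### C.1 The construction

Set
$$k=\lceil300\ln(10Q)\rceil,\qquad S=1+200Mk,\qquad B=\sqrt{KN/S},\qquad s=\lceil B\rceil,$$
$$\eta^2=\frac1{200s},\qquad q=\frac{\eta^2}S,\qquad J=\lceil e^{4k}\rceil .$$
Then $S=O(1+M\ln Q)$ and $\eta<1/8$. We may assume that $\min\{N,B\}$ exceeds a large absolute constant. Otherwise the claimed bound is negative once $c$ is small enough.

Contexts are uniform on $\{1,\dots,N\}$. Action $1$ has value $3/4$ under every model. Pairs with any other action are called *risky*. For each risky $z$, draw independent uniform signs $\sigma_0(z),\dots,\sigma_J(z)$. Independently, declare $z$ a *spike* with probability $q$.

On risky pairs, define the *decoys* by $f_j=\frac12+\eta\sigma_j$ for $1\le j\le J$. The true mean is $\mu=\frac12+h_0$, where
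$$h_0(z)=\begin{cases}\sigma_0(z)/2&\text{if }z\text{ is a spike},\\ \eta\,\sigma_0(z)&\text{otherwise.}\end{cases}$$
Let $\mathcal F=\{\mu,f_1,\dots,f_J\}$. A fit returns $\mu$ only if its loss is strictly below that of every decoy. Otherwise it returns the first minimizing decoy.

The best value in each context is $3/4$ or $1$, and all positive gaps are at least $1/8$. Also $\ln|\mathcal F|=O(\ln Q)$.

**Lemma 4.** *With probability at least $0.99$, all eluder sequences for $\mathcal F-\mathcal F$, at all positive scales, have length $O(\ln(KNQ))$.*

**Proof.** Only risky pairs can occur. Suppose first that $\lambda\ge2\eta$. Then every point of the sequence is a spike, and every function is a difference between $\mu$ and a decoy. At spikes such differences have absolute value in $[3/8,5/8]$. The $i$th term thus forces $(i-1)(3/8)^2\le\lambda^2<(5/8)^2$, so the length is at most $3$.

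Now suppose $\lambda<2\eta$. Nonzero differences have size at least $2\eta$. So the $i$th pair of models agrees at all earlier points and differs at $z_i$. In particular the points are distinct.

View the pairs of models as edges on $\{0,\dots,J\}$, where $0$ stands for $\mu$. They form a forest: in a cycle, the later edges would force agreement across the earliest edge at that edge's own point.

For a given list of $j$ distinct points and $j$ forest edges, the required sign agreements have probability $\prod_{i\le j}2^{-(j-i)}$. So a sequence of length $j$ exists with probability at most
$$\big(KN(J+1)^2\big)^j\,2^{-j(j-1)/2}.$$
For $j=2\lceil\log_2(KN(J+1)^2)\rceil+3$ this is at most $2^{-j}<0.01$. ∎

### C.2 One fit inspects few pairs

For a fit with data $(z_i,w_i,y_i)$, define on risky pairs
$$w(z)=\sum_{i:z_i=z}w_i,\qquad u(z)=\sum_{i:z_i=z}w_i(y_i-\tfrac12).$$
Up to a constant, the loss of a model $\frac12+h$ is $\sum_zw(z)h(z)^2-2\langle u,h\rangle$. Decoys have $h^2=\eta^2$, while $h_0^2\ge\eta^2$. So the fit can return $\mu$ only if
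$$\langle u,h_0\rangle>\eta\max_{j\ge1}\langle u,\sigma_j\rangle. \tag{11}$$

**Lemma 5.** *For every fixed $u$ there are a number $\theta(u)$ and a set $T(u)\subseteq\operatorname{supp}u$ of at most $k/\eta^2$ pairs such that*

*(a) $\Pr\{\langle u,\sigma_1\rangle\ge\theta(u)\}\ge e^{-3k}$;*

*(b) $\Pr\{\langle u,h_0\rangle>\eta\,\theta(u)\text{ and }T(u)\text{ contains no spike}\}\le e^{-k/300}$.*

**Proof.** If $|\operatorname{supp}u|\le k$, take $\theta=\|u\|_1$ and $T=\operatorname{supp}u$. The probability in (a) is at least $2^{-k}$, and the event in (b) is empty.

Otherwise, by continuity, we can rescale $u$ so that $\sum_z\min\{u(z)^2,1\}=k$. Let $\bar u$ be $u$ clipped to $[-1,1]$, so that $\|\bar u\|_2^2=k$. Set
$$\theta=\|u-\bar u\|_1+k/8,\qquad T=\{z:|\bar u(z)|>\eta\}.$$
Then $|T|\le k/\eta^2$.

(a) Make each coordinate with $|\bar u|=1$ a block. Group the other coordinates greedily into blocks on which $\sum\bar u^2\in[1,2)$, leaving a remainder with $\sum\bar u^2<1$. The number of blocks lies between $(k-1)/2$ and $k$.

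A block of the first kind contributes $|u(z)|=|u(z)-\bar u(z)|+1$ with probability $1/2$. A block of the second kind contributes a symmetric sum $X$ with $\mathbb EX^2\ge1$ and $\mathbb EX^4\le3(\mathbb EX^2)^2$. By the Paley–Zygmund inequality, $X\ge1/2$ with probability at least $3/32$. The remainder is nonnegative with probability at least $1/2$.

All these events hold with probability at least $\frac12(3/32)^k\ge e^{-3k}$. In that case $\langle u,\sigma_1\rangle\ge\|u-\bar u\|_1+(k-1)/4\ge\theta$.

(b) The vector $u-\bar u$ is supported in $T$. If $T$ contains no spike, then $\langle u,h_0\rangle/\eta\le\|u-\bar u\|_1+Z$, where
$$Z=\sum_{z\in T}\bar u(z)\sigma_0(z)+\sum_{z\notin T}\bar u(z)h_0(z)/\eta .$$
Unconditionally, the terms of $Z$ are independent, centered and bounded by $1$. Their variances sum to at most $k(1+q/(4\eta^2))\le2k$. Bernstein's inequality gives
$$\Pr\{Z>k/8\}\le\exp\Big(-\frac{k^2/64}{4k+k/12}\Big)\le e^{-k/300}. \qquad∎$$

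### C.3 The regret

Stop each run immediately after its $s$th risky play, or after step $N$ if that comes first. Let $\mathcal A$ be the event that, in the stopped run, no spike is played and no submitted dataset satisfies (11). We compare three experiments.

- Under $\Pr$, the learner faces the true problem.
- Under $\Pr_1$, fits are taken over the decoys only, and risky rewards are Bernoulli with mean $\frac12+\eta\sigma_0(z)$.
- Under $\Pr_0$, fits are taken over the decoys only, and risky rewards are Bernoulli with mean $\frac12$.

The first two can be coupled to agree until $\mathcal A$ fails, so $\Pr(\mathcal A)=\Pr_1(\mathcal A)$. The relative entropy of $\Pr_1$ with respect to $\Pr_0$ is at most $4\eta^2s=0.02$. Pinsker's inequality gives
$$\Pr(\mathcal A)\ge\Pr\nolimits_0(\mathcal A)-0.1 .$$
We now work under $\Pr_0$, where the run is independent of $\sigma_0$ and of the spikes.

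*Some decoy reaches every threshold.* Fix the learner's random seed, the contexts and the reward randomness. For any list of fewer than $Q$ decoy indices, consider the vector $u$ that the learner would submit next if its earlier fits had returned those decoys. Take $u=0$ if there would be no next fit.

This vector depends only on the listed decoys. By Lemma 5(a), the probability that no other decoy reaches $\theta(u)$ is at most $\exp(-e^{-3k}(J-Q))\le\exp(-e^k/2)$. There are at most $J^Q\le e^{5kQ}$ lists, and $5kQ-e^k/2<\ln0.01$. So with probability at least $0.99$, every submitted $u$ satisfies $\max_{j\ge1}\langle u,\sigma_j\rangle\ge\theta(u)$.

*No inspected pair is a spike.* Condition on the run and the decoys. Let $T^*$ consist of the played risky pairs and all the sets $T(u)$. For a fit that is not counterfactual, $T(u)$ contains only played pairs. Hence
$$|T^*|\le s+Mk/\eta^2=sS,$$
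and $T^*$ contains a spike with probability at most $qsS=0.005$. The events in Lemma 5(b), over all fits, have total probability at most $Qe^{-k/300}\le0.1$.

Together these give $\Pr_0(\mathcal A)\ge0.88$, and so $\Pr(\mathcal A)\ge0.78$.

*Counting the loss.* Let $Y$ be the number of steps $n\le N$ whose context has an action with mean $1$. Each context has such an action independently with probability
$$\pi=1-(1-q/2)^{K-1}\ge\tfrac12\min\{1,Kq/4\}.$$
Since $KNq=B^2/(200s)\ge B/400$, we have $\mathbb EY=N\pi\ge\frac12\min\{N,B/1600\}$. Two steps share a context with probability $1/N$, so $\operatorname{Var}Y\le2N\pi$. Because $N\pi$ is large, Chebyshev's inequality gives $Y\ge N\pi/2$ with probability at least $0.9$.

On $\mathcal A$ there are two cases. The learner may make $s$ risky plays that are not spikes, losing at least $s/8$. Otherwise it finishes all $N$ steps without playing a spike, losing at least $Y/4$.

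So with probability at least $0.78-0.1-0.01>1/2$, the class satisfies Lemma 4 and the gaps sum to at least $\min\{s,N\pi\}/8$. Gaps are nonnegative. Therefore some realization of the class that satisfies Lemma 4 has
$$\mathrm{Reg}_N\ge\min\{s,N\pi\}/16=\Omega(\min\{N,B\}). \qquad∎$$

## Appendix D Proof of Theorem 3

With $A_0$ from (6), use
$$\Lambda=(H+1)A_0+\ln(8HN),\qquad\beta=25\Lambda,\qquad\kappa=\frac{\epsilon}{20000\,mK},\qquad\delta=\frac1{2HN^2}.$$
Note that $4\le\Lambda=\tilde O(HdD)$. By Lemma 3 and Proposition 1, the number of fits is at most
$$(3mH+\ell+2)\,H\,\big(1+(m+1)\ell I\big)=\tilde O(KH^2d^3D/\epsilon).$$

Proposition 1 controls errors only at visited states, while an optimal policy may go elsewhere. We handle this by showing that the failure of optimism at one stage can be absorbed into the confidence radius of the preceding stage.

**Notation.** A tuple $(\hat f_h,b_h)_{h\le H}\in\mathcal B^H$ determines $\pi$ and the $V_h$. It also determines $\bar V_{H+1}=0$ and
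$$\bar V_h(x)=\min\big\{1/2,\ (\mathcal T_h\bar V_{h+1}+2b_h)(x,\pi_h(x))\big\}.$$
With $V_h^*$ the optimal value function, put
$$e_h^+=(V^*_h-V_h)_+,\qquad e_h^-=(V_h-\bar V_h)_+ .$$
These depend only on stages $h,\dots,H$ of the tuple. Unrolling $\bar V$ and using $V_1^*\le\bar V_1+e_1^++e_1^-$ gives
$$\mathrm{Val}^*-\mathrm{Val}(\pi)\le\mathbb E_{x_1}\big[e_1^+(x_1)+e_1^-(x_1)\big]+2\sum_h\mathbb E^\pi b_h(z_h). \tag{12}$$
Let $P_h$ be the transition operator, and let $P_0$ denote expectation over the initial state. Write $\|g\|_h^2=\sum_{i\le t}g(z_{i,h})^2$.

**Concentration.** Apply Lemma 2 to all tuples in $\mathcal B^H$, all $g\in\mathcal G$ and all stages. Since $|\mathcal F|,|\mathcal G|\le e^{A_0}$, the total failure probability is at most $8He^{(H+1)A_0-\Lambda}=1/N$. Outside this event, the following hold at the start of every epoch:
$$\|\hat f_h-\mathcal T_hV_{h+1}\|_h\le\sqrt{3\Lambda}+1\qquad(1\le h\le H), \tag{13}$$
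$$\sum_{i\le t}P_h\big[(e_{h+1}^\pm)^2\big](z_{i,h})\le2\sum_{i\le t}e^\pm_{h+1}(x_{i,h+1})^2+2\Lambda\qquad(0\le h\le H), \tag{14}$$
$$\frac\epsilon K\sum_{i\le t}\sum_ag(x_{i,h},a)^2\le2\|g\|_h^2+2\Lambda\qquad(g\in\mathcal G,\ 1\le h\le H). \tag{15}$$
For (13), take $f^\circ$ within $1/N$ of $\mathcal T_hV_{h+1}$, using Assumption 1. For (15), use that every action has probability at least $\epsilon/K$.

**Backward induction.** We claim that in every epoch, at every stage and for both signs,
$$\sum_{i\le t}e_h^\pm(x_{i,h})^2\le\Lambda. \tag{16}$$
This is trivial at $H+1$. Assume it at $h+1$. The functions
$$V_{h+1}+e^+_{h+1}=\max\{V_{h+1},V^*_{h+1}\},\qquad V_{h+1}-e^-_{h+1}=\min\{V_{h+1},\bar V_{h+1}\}$$
take values in $[0,1/2]$. By Assumption 1, choose $f^\pm\in\mathcal F$ within $1/N$ of $\mathcal T_h(V_{h+1}\pm e^\pm_{h+1})$.

Jensen's inequality, (14) and the induction hypothesis give $\|P_he^\pm_{h+1}\|_h\le2\sqrt\Lambda$. With (13),
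$$\|f^\pm-\hat f_h\|_h\le\sqrt{3\Lambda}+2\sqrt\Lambda+2\le5\sqrt\Lambda=\sqrt\beta .$$
Both functions $f^\pm$ are determined before Algorithm 1 is called at stage $h$, so Proposition 1 applies to them. Over all epochs, stages and signs, its failure probabilities sum to at most $2HN\delta=1/N$. We exclude these failures as well.

Let $v^\pm$ be the escaping errors of $f^\pm$. Apply (4), and then (15) to each ensemble member:
$$\sum_{i\le t}\sum_av^\pm(x_{i,h},a)^2\le\kappa\sum_{i\le t}\sum_ab_h(x_{i,h},a)^2\le81\kappa\frac K\epsilon(1+52m\Lambda)\le\frac\Lambda4. \tag{17}$$
Monotonicity of $\mathcal T_h$ and (3) give, at every pair,
$$\mathcal T_hV^*_{h+1}\le\hat f_h+b_h+v^++1/N,$$
$$\hat f_h+b_h\le\mathcal T_h\bar V_{h+1}+2b_h+v^-+1/N .$$
Maximize the first inequality over actions, evaluate the second at $\pi_h(x)$, and truncate both at $1/2$. This yields
$$e_h^\pm(x)\le\max_av^\pm(x,a)+1/N .$$
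By (17), the left side of (16) is at most $\Lambda/2+2/N\le\Lambda$. This completes the induction.

**Summation.** Combining (16) at $h=1$ with (14) at $h=0$ gives $\mathbb E_{x_1}e_1^\pm(x_1)\le2\sqrt{\Lambda/t}$. In episode $n\ge2$ we have $t\ge n/2$. So the first term of (12), summed over these episodes, is at most $12\sqrt{\Lambda N}$. The first episode and the failure events contribute $O(1)$ to the expected total suboptimality.

With probability $(1-\epsilon)^H\ge1/2$, no action of an episode is replaced. Given this event, the trajectory has the law induced by $\pi$. Hence $\mathbb E^\pi b_h(z_h)$ is at most twice the conditional mean of $b_h(z_{n,h})$. By Lemma 3 and the Cauchy–Schwarz inequality, the second term of (12) sums in expectation to at most $4H\sqrt{N\Gamma}$.

Since $\Gamma=81(1+3\beta m^2)=\tilde O(Hd^3D)$,
$$\mathbb E\sum_{n\le N}\big(\mathrm{Val}^*-\mathrm{Val}(\pi^{(n)})\big)\le O(1)+12\sqrt{\Lambda N}+4H\sqrt{N\Gamma}=\tilde O\big(\sqrt{H^3d^3DN}\big). \qquad∎$$
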